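# THE CONJUGATE GRADIENT METHOD CAN BE r-SUPERLINEAR FROM EVERY STARTING POINT AND q-SUPERLINEAR FROM NONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method for a uniformly convex quadratic functional in a separable Hilbert space is considered, started anywhere except at the minimizer. It is asked whether a Hessian that gives r-superlinear convergence from every starting point must give q-superlinear convergence from at least one. The answer is negative for a residual set, in the operator norm, of the Hessians without discrete spectrum. For these Hessians and every starting point, the limit points of the ratios of consecutive values of the functional fill the interval from zero to the worst-case factor of steepest descent. Each of these Hessians is nevertheless a direct summand of one whose q-superlinear starting points are dense.

## 1. Introduction

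Let $U$ be a real, separable, infinite dimensional Hilbert space. By a *Hessian* is meant a bounded selfadjoint operator $H$ with $\operatorname{sp}(H)\subset(0,\infty)$. The conjugate gradient method (CGM), applied to $Q(u)=\frac12\langle u,Hu\rangle$ from a starting point $u_0\ne0$, produces values $Q_0,Q_1,\dots$. Put $q_n=Q_{n+1}/Q_n$. The convergence is *q-superlinear* if $q_n\to0$, and *r-superlinear* if $Q_n^{1/n}\to0$.

Let $\nu=\nu_{H,g}$ be the spectral measure of the initial gradient $g=Hu_0$, and let $[\alpha,\beta]$ be the convex hull of its support. The following facts are known.

**P1.** Every step obeys the steepest descent bound
$$q_n\le S(\alpha,\beta):=\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^2 .$$

**P2.** If $H$ is a multiple of the identity plus a compact operator, the convergence is q-superlinear [1]; see also [2], [3].

**P3.** Let $b_n$ be the off-diagonal entries of the Jacobi matrix of $\nu$. Fortuna [4] proved that q-superlinear convergence is equivalent to $b_n\to0$, and r-superlinear convergence to $(b_0\cdots b_{n-1})^{1/n}\to0$. He deduced that the convergence may be only linear.

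**P4.** If $\operatorname{sp}(H)$ has logarithmic capacity zero, the convergence is r-superlinear from every point [5]. If $\nu$ is not carried by a set of capacity zero, it is only linear [6, Ch. 1].

By P3 it is easy to find one pair $(H,u_0)$ for which the two kinds of convergence differ. The rate depends on the starting point, however (cf. [7]), and a bad $u_0$ might be exchanged for a better one. The obstruction in P4 can exclude all starting points at once, but it excludes r-superlinear convergence as well. This suggests a question which seems not to have been raised:

*If the CGM converges r-superlinearly from every starting point, must it converge q-superlinearly from some starting point?*

An eigenvector gives termination in one step, and an isolated eigenvalue of finite multiplicity cannot be removed by a small perturbation. The question is therefore studied in the space $\mathcal H$ of Hessians without such eigenvalues, with the operator norm. It will be proved that for a residual set of $H\in\mathcal H$, and for **every** $u_0\neq0$,
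$$Q_n^{1/n}\to0,\qquad \{\text{limit points of } q_n\}=[0,S(\alpha,\beta)],\qquad \alpha<\beta .$$
Thus the CGM is asymptotically faster than any linear rate, while infinitely many of its steps are almost as poor as the worst step of steepest descent.

In § 2 the ratio $q_n$ is expressed through Weyl functions, so that Remling's theorem [8] can be applied. In § 3 measures on two short intervals are analysed, uniformly in the length of the intervals. The main theorem is proved in § 4. In § 5 it is shown that an added direct summand restores q-superlinear convergence from a dense set of starting points.

## 2. The ratios $q_n$ and the Weyl functions

The optimality of the CGM means that
$$2Q_n=\min\Big\{\int p(t)^2\,t^{-1}d\nu(t):\ \deg p\le n,\ p(0)=1\Big\};$$
see [4, § 2]. Hence $q_n=q_n(\nu)$ depends on $\nu$ only. If $\nu$ has infinite support, then $Q_n>0$, and $q_n$ is continuous at $\nu$ under weak convergence of measures on a compact subinterval of $(0,\infty)$. Moreover
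$$Q_{n+N}\le Q_n\max_{\operatorname{supp}\nu}p^2\qquad\text{if }\deg p\le N,\ p(0)=1. \tag{2.1}$$

A Jacobi matrix is a bounded operator
$$Je_n=b_{n-1}e_{n-1}+a_ne_n+b_ne_{n+1},\qquad a_n\in\mathbb R,\quad b_n>0 .$$
It may be one-sided ($n\ge0$, $b_{-1}=0$) or two-sided ($n\in\mathbb Z$). Let $J_{\le n}$ and $J_{\ge n}$ be its diagonal blocks with the indicated indices, and put
$$M_n^-(z)=\langle e_n,(J_{\le n}-z)^{-1}e_n\rangle,\qquad M_n^+(z)=\langle e_n,(J_{\ge n}-z)^{-1}e_n\rangle,$$
$$G_n(z)=\langle e_n,(J-z)^{-1}e_n\rangle,\qquad F_n(z)=b_n^2M_n^-(z)M_{n+1}^+(z).$$
The functions $M_n^\pm$ and $G_n$ are Stieltjes transforms of probability measures on the convex hull of $\operatorname{sp}(J)$. Their values on the real axis are understood as limits from above. Schur complements give
$$\frac1{M_n^+}=a_n-z-b_n^2M_{n+1}^+,\qquad \frac1{M_n^-}=a_n-z-b_{n-1}^2M_{n-1}^-, \tag{2.2}$$
$$\frac1{G_n}=a_n-z-b_{n-1}^2M_{n-1}^--b_n^2M_{n+1}^+ . \tag{2.3}$$

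**LEMMA 1.** *If $\nu$ has infinite support and $J$ is its one-sided Jacobi matrix, then $q_n=F_n(0)$.*

*Proof.* On the cyclic subspace of $g$, the operator $H$ has the matrix $J$ in a basis in which the $n$th gradient $g_n$ is a multiple of $e_n$. Hence $2Q_n=\|g_n\|^2G_n(0)$. The next iterate minimizes $Q$ on $u_n+\operatorname{lin}\{e_0,\dots,e_n\}$, so $2(Q_n-Q_{n+1})=\|g_n\|^2M_n^-(0)$. By (2.2) and (2.3), $M_n^-/G_n=1-F_n$. ∎

In particular $b_n^2/\beta^2\le q_n\le b_n^2/\alpha^2$, which is the estimate behind P3.

**LEMMA 2.** *Let $\nu$ be supported by a compact set $E\subset(0,\infty)$ and finitely many further positive points. Suppose that its Lebesgue density is positive on a set $\Sigma$ of positive measure. Then there is a two-sided Jacobi matrix with spectrum in $E$ such that, for every $n\in\mathbb Z$:*

(i) *$|F_n|=1$ almost everywhere on $\Sigma$;*

(ii) *$F_n(0)$ is a limit point of $q_0(\nu),q_1(\nu),\dots$.*

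*Proof.* Let $a_n,b_n$ be the Jacobi entries of $\nu$. Since $\nu$ is not singular, $\inf b_n>0$ by Dombrowski's theorem [9]. Choose $n_k\to\infty$ so that $a_{n_k+n}$ and $b_{n_k+n}$ converge for every $n\in\mathbb Z$. The limits form a two-sided Jacobi matrix. Its spectrum lies in the essential spectrum of the original matrix [8, (1.3)], hence in $E$.

Remling's theorem [8, Thm. 1.4], which builds on work of Breimesser and Pearson, states that every such limit is reflectionless on $\Sigma$. This means that $b_n^2M_{n+1}^+\overline{M_n^-}=1$ almost everywhere on $\Sigma$, for all $n$; see [10, (1.16) and Thm. 1.2] for this form of the condition. This gives (i).

On the convex hull of $\operatorname{supp}\nu$, the function $1/t$ is a uniform limit of polynomials. A diagonal entry of a polynomial in a tridiagonal matrix depends only on finitely many neighbouring entries. So Lemma 1 gives $q_{n_k+n}(\nu)\to F_n(0)$. ∎

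## 3. Two short intervals of unequal length

Fix $0<x<x'$. For small $r,r'>0$ put
$$I=[x-r,x],\qquad \Gamma=(x,x'),\qquad I'=[x',x'+r'],\qquad d=x'-x,$$
$$\omega(t)=d\,\big|(t-x+r)(t-x)(t-x')(t-x'-r')\big|^{-1/2},$$
$$\tau(t)=\int_x^t\omega,\qquad T=\tau(x'),\qquad T_+=\int_{x'+r'}^\infty\omega .$$

**DEFINITION.** Let $0<\eta\le\frac12$. A two-sided Jacobi matrix belongs to $\mathcal R_\eta$ if its spectrum lies in $I\cup I'$ and, for each $n$, the equality $|F_n|=1$ fails on at most the fraction $\eta$ of $I$ and at most the fraction $\eta$ of $I'$.

If a matrix with this spectrum is reflectionless on all of $I\cup I'$, the classical Abel map turns its shift into a rotation of a circle; see e.g. [11]. The next two lemmas show that in $\mathcal R_\eta$ the rotation persists, with an error independent of $r$ and $r'$.

**LEMMA 3.** *There is an absolute constant $C_0$ such that, for $J\in\mathcal R_\eta$ and all $n$,*
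$$\int_{I\cup I'}\big|\log|F_n|\big|\,\omega\le C_0\,\eta^{1/6}.$$

*Proof.* In the upper half-plane, $\log F_n=2\log b_n+\log M_n^-+\log M_{n+1}^+$ has imaginary part in $(0,2\pi)$. Up to an additive constant, $f=\log|F_n|$ on $\mathbb R$ is therefore the conjugate of a function bounded by $2\pi$. So its BMO norm is bounded by an absolute constant, and the John–Nirenberg inequality gives $\|f-f_I\|_6\le C$; see [12, Ch. VI]. Here $f_I$ is the mean of $f$ on $I$, and norms refer to the measure $dt/r$ on $I$.

Since $f=0$ on at least half of $I$, we have $|f_I|\le2C$, and so $\|f\|_6\le3C$. On $I$,
$$\omega(t)\le((t-x+r)(x-t))^{-1/2},$$
so $\|r\omega\|_{3/2}$ is bounded by an absolute constant. Hölder's inequality gives
$$\int_I|f|\,\omega\le\|f\|_6\,\|1_{f\ne0}\|_6\,\|r\omega\|_{3/2}\le C'\eta^{1/6}.$$
The same argument applies to $I'$. ∎

Let $J\in\mathcal R_\eta$. The function $G_n$ is analytic and strictly increasing on $\Gamma$, so it has at most one zero $\lambda_n$ there. By (2.3), the positive measures representing $M_{n-1}^-$ and $M_{n+1}^+$ have no mass in $\Gamma$ except possibly at $\lambda_n$. Thus every $M_k^\pm$ is meromorphic across $\Gamma$, with at most one pole in $\Gamma$.

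Let $A_k^\pm$ be the value of $\tau$ at this pole, or $0$ if there is no pole, and define
$$\phi_n=A_{n+1}^+-A_{n-1}^- .$$
Then either $\phi_n=0$, or $\lambda_n$ exists and $\phi_n=\pm\tau(\lambda_n)$.

**LEMMA 4.** *For $J\in\mathcal R_\eta$ and all $n$,*
$$\phi_{n+1}-\phi_n\equiv 2T_++R_n\pmod T,\qquad |R_n|\le C_0\,\eta^{1/6}.$$

*Proof.* Let $w(z)$ be the product of the principal roots $\sqrt{z-e}$ over the four endpoints $e$ of $I$ and $I'$. On the five real intervals determined by these points, from left to right, $d/w$ equals
$$\omega,\quad i\omega,\quad -\omega,\quad -i\omega,\quad \omega .$$
The function $(\log F_n)/w$ is $O(|z|^{-2}\log|z|)$ at infinity, so its integral over each line $\operatorname{Im}z=\delta>0$ vanishes. As $\delta\to0$, the numerator converges in $L^3_{\rm loc}$ by the theorem of M. Riesz, and $1/w$ converges in $L^{3/2}_{\rm loc}$. Hence the integral over $\mathbb R$ vanishes too.

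Write $\operatorname{Im}\log F_n=\pi\theta$ on $\mathbb R$. Then $\theta=0$ to the left of $I$, and $\theta=2$ to the right of $I'$. Taking imaginary parts gives
$$\int_\Gamma\theta\,\omega=2T_++R_n,\qquad R_n=\frac1\pi\Big(\int_I-\int_{I'}\Big)\log|F_n|\,\omega .$$
The bound on $R_n$ follows from Lemma 3.

On $\Gamma$, $\theta$ counts the negative numbers among $M_n^-$ and $M_{n+1}^+$. Both functions increase between their poles. So each of their zeros contributes a jump $-1$ to $\theta$, and each pole a jump $+1$. By (2.2), the zeros of $M_n^-$ are the poles of $M_{n-1}^-$, and the zeros of $M_{n+1}^+$ are the poles of $M_{n+2}^+$. Integration by parts now gives
$$\int_\Gamma\theta\,d\tau\equiv(A_{n-1}^--A_n^-)+(A_{n+2}^+-A_{n+1}^+)=\phi_{n+1}-\phi_n\pmod T .\qquad ∎$$

For each $\varepsilon\in(0,1)$ fix $\eta=\eta(\varepsilon)\in(0,\frac12]$ with $C_0\eta^{1/6}\le\varepsilon/4$. It is essential in § 4 that $\eta$ depends on nothing else.

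**LEMMA 5.** *Let $0<y\le S(x,x')$, $\varepsilon\in(0,1)$ and $r'=e^\varepsilon r$. For all sufficiently small $r$ the following holds. Let $\nu$ be any finite measure supported by $I\cup I'$ and finitely many further positive points, whose Lebesgue density vanishes on at most the fraction $\eta(\varepsilon)$ of each of $I,I'$. Then $|q_n(\nu)-y|<\varepsilon$ for infinitely many $n$.*

*Proof.* By Lemma 2 it is enough to show that, for small $r$, every $J\in\mathcal R_\eta$ has an index $n$ with $|F_n(0)-y|<\varepsilon$. Put
$$s(t)=\log\frac{t-x}{x'-t},\qquad \Phi(s)=\Big(1+\frac{4xx'}{d^2}\cosh^2\frac s2\Big)^{-1}.$$
The function $\Phi$ is even, $\Phi(0)=S(x,x')$, $\Phi(\infty)=0$, and $|\Phi'|\le\Phi(1-\Phi)\le\frac14$. Choose $s_0\ge0$ with $\Phi(s_0)=y$.

*Step 1: the location of a zero $\lambda_n$.* Split the integrals of $\omega$ at a small distance $\sigma$ from the endpoints, and use
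$$\int_0^\sigma\frac{du}{\sqrt{u(u+r)}}=\log\frac{4\sigma}r+o(1).$$
Letting $r\to0$ and then $\sigma\to0$, one obtains, for fixed $t\in\Gamma$,
$$\tau(t)=\log\frac{4d}r+s(t)+o(1),\qquad T-\tau(t)=\log\frac{4d}{r'}-s(t)+o(1),\qquad T_+=\log\frac{4d}{r'}+o(1).$$
Therefore $T\to\infty$, and
$$2T_+-T=-\varepsilon+o(1),\qquad \tau(t)-\frac T2=s(t)+\frac\varepsilon2+o(1). \tag{3.1}$$

By Lemma 4, for small $r$ the point $\phi_n$ moves round the circle $\mathbb R/T\mathbb Z$ by steps lying in $[-3\varepsilon/2,-\varepsilon/2]$. For some $n$ it is thus within $\varepsilon$ of $T/2+s_0$. As $T$ is large, $\phi_n\ne0$. Hence $\lambda_n$ exists, and $\tau(\lambda_n)$ is within $\varepsilon$ of one of the numbers $T/2\pm s_0$. Apply (3.1) at the four points where $s(t)=\pm s_0\pm2\varepsilon$. Since $\tau$ is increasing, for small $r$ we get
$$s(\lambda_n)\ \text{ is within }2\varepsilon\text{ of }s_0\text{ or of }-s_0 . \tag{3.2}$$

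*Step 2: the limit $r\to0$.* Suppose that there are matrices in $\mathcal R_\eta$, with $r\to0$, for which $|F_k(0)-y|\ge\varepsilon$ for all $k$. Shift each of them so that (3.2) holds with $n=0$. Along a subsequence, $\lambda_0\to\lambda\in\Gamma$, and the entries converge to those of a tridiagonal matrix $J_*$. The off-diagonal entries of $J_*$ may vanish. The numbers $F_k(0)$ converge to those of $J_*$, as in the proof of Lemma 2.

We have $(J_*-x)(J_*-x')=0$. In particular the entries of $J_*$ satisfy $b_kb_{k+1}=0$ for all $k$, and the spectral measure of $e_0$ has the form $p\delta_x+(1-p)\delta_{x'}$. Its Stieltjes transform vanishes at $\lambda$, so $p/(1-p)=e^{s(\lambda)}$. Its variance is
$$b_{-1}^2+b_0^2=p(1-p)d^2=\frac{d^2}{4\cosh^2(s(\lambda)/2)}>0 .$$

Thus $b_k\ne0$ for exactly one $k\in\{-1,0\}$. The indices $k,k+1$ form a $2\times2$ direct summand of $J_*$, with eigenvalues $x$ and $x'$. For $J_*$ it follows that
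$$F_k(0)=\frac{b_k^2}{a_ka_{k+1}}=\frac{b_k^2}{xx'+b_k^2}=\Phi(s(\lambda)).$$
By (3.2) this is within $\varepsilon/2$ of $y$, a contradiction. ∎

## 4. A typical Hessian in $\mathcal H$ has no q-superlinear starting point

The spectrum and the essential spectrum of a selfadjoint operator are norm continuous in the Hausdorff metric. The operators for which they coincide thus form a closed set, and $\mathcal H$ is relatively open in it. So $\mathcal H$ is a Baire space.

Let $\mathcal F$ consist of the members of $\mathcal H$ with finite spectrum. All their eigenspaces are infinite dimensional. The set $\mathcal F$ is dense in $\mathcal H$: approximate $H$ by $f(H)$, where $f$ is a step function with no jump at an eigenvalue of $H$.

For given $y,\varepsilon,N$, consider the following property of a Hessian $H$ and an initial gradient $g$:
$$Q_n\neq0\ \text{ and }\ |q_n-y|<\varepsilon\quad\text{for some }n\ge N. \tag{4.1}$$
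Since there are uncountably many $g$, it must be established for whole balls of gradients at once. This is done in the next two lemmas.

Let $v\in U$, and let $P,P'$ be orthogonal projections. A vector $g$ is called *admissible* for $(v,P,P')$ if, with $\eta=\eta(\varepsilon)$,
$$\|g-v\|\le1,\qquad \|P(g-v)\|^2\le\eta\|Pv\|^2,\qquad \|P'(g-v)\|^2\le\eta\|P'v\|^2 .$$

**LEMMA 6.** *Let $y,\varepsilon,I,I'$ be as in Lemma 5, and let the spectrum of $H_0\in\mathcal H$ consist of $I\cup I'$ and finitely many further points. Suppose that $P,P'$ commute with $H_0$, and that their ranges can be identified with $L^2(I)$, $L^2(I')$ so that $H_0$ is multiplication by $t$ and $Pv$, $P'v$ are nonzero constants. Then for each $N$ there is a neighbourhood of $H_0$ in which (4.1) holds for all admissible $g$.*

*Proof.* Otherwise (4.1) fails for some pairs $(H_k,g_k)$ with $H_k\to H_0$ and $g_k$ admissible. The admissible vectors form a closed, bounded, convex set. After passing to a subsequence, $g_k$ converges weakly to an admissible $g$, and $\nu_{H_k,g_k}$ converges weakly to a measure $\nu$ on $\operatorname{sp}(H_0)$.

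For continuous $f$, the vectors $f(H_k)g_k$ converge weakly to $f(H_0)g$. Hence
$$\int f^2d\nu=\lim\|f(H_k)g_k\|^2\ge\|f(H_0)g\|^2,$$
so $\nu\ge\nu_{H_0,g}$. The density of $\nu$ on $I$ is therefore at least $(Pg)(t)^2$. Since $Pv$ is a nonzero constant and $g$ is admissible, $Pg$ vanishes on at most the fraction $\eta$ of $I$. The same is true on $I'$.

Lemma 5 gives an $n\ge N$ with $|q_n(\nu)-y|<\varepsilon$. By continuity, $(H_k,g_k)$ satisfies (4.1) for large $k$, a contradiction. ∎

**LEMMA 7.** *Fix $v\in U$, numbers $c,\varepsilon,y\in(0,1)$ and an integer $N$. Let $V,V'\subset(0,\infty)$ be open intervals such that $x<x'$ and $y\le S(x,x')$ for all $x\in V$, $x'\in V'$. Put*
$$\mathcal A=\{H\in\mathcal H:\ \nu_{H,v}(V)>c,\ \nu_{H,v}(V')>c\}.$$
*Then the set of $H\in\mathcal A$ for which (4.1) fails for some $g$ with $\|g-v\|^2\le\eta c$ is nowhere dense in $\mathcal H$.*

*Proof.* The set $\mathcal A$ is open, because the measure of an open set is lower semicontinuous. Let $\mathcal O\subset\mathcal A$ be nonempty and open, and take $H\in\mathcal O\cap\mathcal F$.

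Let $x_j$ be the atoms of $\nu_{H,v}$ in $V$, with masses $m_j$ and total mass $m>c$. Define $x_k'$, $m_k'$, $m'$ in the same way for $V'$. The numbers $\pi_{jk}=m_jm_k'/(mm')$ are positive and have sum $1$.

Split the eigenspace of each $x_j$ into orthogonal infinite dimensional subspaces $W_{jk}$, one for each $k$. Split the eigenspace of each $x_k'$ likewise into subspaces $W_{jk}'$, one for each $j$. This can be done so that the corresponding projections satisfy
$$\|P_{jk}v\|^2=m\,\pi_{jk},\qquad \|P_{jk}'v\|^2=m'\pi_{jk}.$$
All these subspaces are mutually orthogonal. If $\|g-v\|^2\le\eta c$, then for at least one pair $(j,k)$
$$\|P_{jk}(g-v)\|^2+\|P_{jk}'(g-v)\|^2\le\eta c\,\pi_{jk}.$$
So every such $g$ is admissible for some $(v,P_{jk},P_{jk}')$.

The finitely many pairs $(j,k)$ are now treated one after another, as follows.

1. Choose $I,I'$ by Lemma 5 with $x=x_j$, $x'=x_k'$. Identify $W_{jk},W_{jk}'$ with $L^2(I),L^2(I')$ so that the components of $v$ become constants. On these two subspaces replace $H$ by multiplication by $t$. If $r$ is small enough, the resulting operator $H_0$ lies in $\mathcal O$.
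2. By Lemma 6, replace $\mathcal O$ by a smaller open neighbourhood of $H_0$ in which (4.1) holds for all $g$ admissible for $(v,P_{jk},P_{jk}')$.
3. On the same two subspaces, replace $t$ by a step function so close to it that the resulting operator stays in the new $\mathcal O$. Call this operator $H$.

After these steps $H$ is again in $\mathcal O\cap\mathcal F$. It is unchanged on the subspaces not yet treated, so the procedure can continue. At the end $\mathcal O$ is a nonempty open set on which (4.1) holds whenever $\|g-v\|^2\le\eta c$. ∎

It remains to secure r-superlinear convergence. This is done in a form that will also serve in § 5. A *periodic matrix* will mean a Jacobi matrix with $a_{n+L}=a_n$ for some $L$ and with constant $b_n=b$. Its discriminant $\Delta$ is given by
$$b^L\Delta(t)=\operatorname{tr}\left[\begin{pmatrix}t-a_L&-b\\ b&0\end{pmatrix}\cdots\begin{pmatrix}t-a_1&-b\\ b&0\end{pmatrix}\right]. \tag{4.2}$$
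The right side is monic of degree $L$, and its zeros lie in the spectrum of the two-sided periodic matrix.

**DEFINITION.** A compact set $K\subset(0,\infty)$ is *narrow* if for every $\delta>0$ there is a periodic matrix with $b<\delta$, with $\operatorname{dist}(a_n,K)<\delta$ for all $n$, and with $|\Delta|<2$ on $K$.

A narrow set has capacity at most $(2b^L)^{1/L}<2\delta$ for every $\delta$. So it has capacity zero, and hence Lebesgue measure zero.

The next lemma is a routine category argument of the kind used in [13].

**LEMMA 8.** *For a residual set of $H\in\mathcal H$, the spectrum is narrow, there are no eigenvectors, and $Q_n^{1/n}\to0$ for every starting point.*

*Proof.* For fixed $\delta$, the condition in the definition, with $K=\operatorname{sp}(H)$, is open in $H$. It holds when $K=\{x_1,\dots,x_L\}$ is finite. Indeed, the right side of (4.2) is polynomial in $(a,b)$ and equals $\prod(t-a_n)$ at $b=0$. Since the $x_n$ are distinct, the implicit function theorem gives, for small $b$, numbers $a_n$ near $x_n$ with $b^L\Delta=\prod(t-x_n)$. As $\mathcal F$ is dense, a narrow spectrum is residual.

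Let $K=\operatorname{sp}(H)$ be narrow and $3\delta<\min K$. The zeros of $\Delta$ lie within $3\delta$ of $K$. So (2.1) with $p=\Delta/\Delta(0)$ gives
$$\limsup Q_n^{1/n}\le\Big(\frac{2\delta}{\min K-3\delta}\Big)^2,$$
and $\delta$ may tend to $0$.

Finally, for $v\in U$ consider the set of $H$ having an eigenvector $u$ with $\|u\|\le1$ and $\langle u,v\rangle\ge\frac12$. It is closed, by weak compactness of the unit ball. It has empty interior, since each member of $\mathcal F$ is a limit of direct sums of operators of multiplication by $t$ on short intervals. Let $v$ run through a countable dense set. ∎

These lemmas together give the main result.

**THEOREM 1.** *There is a residual set of $H\in\mathcal H$ such that $\operatorname{sp}(H)$ is narrow and, for every starting point $u_0\ne0$:*

(a) *the CGM does not terminate, and $Q_n^{1/n}\to0$;*

(b) *the limit points of $Q_{n+1}/Q_n$ form exactly the interval $[0,S(\alpha,\beta)]$, where $\alpha<\beta$ are the extreme points of the support of the spectral measure of $Hu_0$.*

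*In particular the convergence is r-superlinear from every such point and q-superlinear from none.*

*Proof.* In Lemma 7, let $v$ run through a countable dense set, $N$ through the positive integers, and $c,\varepsilon,y$ and the endpoints of $V,V'$ through the permitted rational values. Remove all the resulting nowhere dense sets from the residual set of Lemma 8. Let $H$ belong to what remains, and let $g=Hu_0\neq0$.

The measure $\nu=\nu_{H,g}$ has no atoms. So its support is infinite, $\alpha<\beta$, and (a) holds.

Take rational $y\in(0,S(\alpha,\beta))$ and $\varepsilon\in(0,1)$, and any $N$. Choose rational intervals $V\ni\alpha$, $V'\ni\beta$ so short that they satisfy the hypothesis of Lemma 7. Choose a positive rational $c<\min(1,\nu(V),\nu(V'))$. For $v$ in the dense set and close enough to $g$, we have $H\in\mathcal A$ and $\|g-v\|^2\le\eta c$. Hence (4.1) holds.

Since $\varepsilon$ and $N$ are arbitrary, $y$ is a limit point of $q_n$. The set of limit points is closed, and by P1 it is contained in $[0,S(\alpha,\beta)]$. This proves (b). ∎

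## 5. An added summand restores q-superlinear convergence

Let $K$ be narrow. Call a periodic matrix *elliptic* if $|\Delta|<2$ on $K$. For a one-sided Jacobi matrix $J$, with spectral probability measure $\rho$ and orthonormal polynomials $p_n$, put
$$E_n(J)=\inf_{\deg f<n}\Big(\|f\|_{L^2(\rho)}+\max_K|p_n-f|\Big).$$
This number depends only on the $a_k,b_k$ with $k<n$.

The next lemma adapts the classical peak function argument by which a singular measure is shown not to affect Szegő's extremal problem.

**LEMMA 9.** *Let $J$ agree with an elliptic matrix from some index on, and let $J'$ be elliptic. Form $J^{[m]}$ by keeping the entries $a_k,b_k$ of $J$ for $k<m$ and continuing with the entries $a_0',b_0',a_1',\dots$ of $J'$. Then*
$$\lim_{n\to\infty}E_n(J)=0,\qquad \lim_{m\to\infty}\ \sup_{n\ge m}E_n(J^{[m]})=0 .$$

*Proof.* Consider first any matrix that is elliptic from the index $m$ on, with period $L$ and discriminant $\Delta$. Suppose that $|p_n|\le B$ on $K$ for $m\le n<m+2L$. By the Cayley–Hamilton theorem, $p_{n+L}+p_{n-L}=\Delta p_n$ for $n\ge m+L$.

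For $t\in K$ write $\Delta(t)=\zeta+\zeta^{-1}$. Here $|\zeta|=1$, and $\zeta$ stays away from $\pm1$. Hence
$$p_{k+lL}(t)=\operatorname{Re}\big(c_k(t)\zeta^{-l}\big),\qquad |c_k(t)|\le CB,\qquad m\le k<m+L,\quad l\ge0, \tag{5.1}$$
where $C$ depends only on $\Delta$ and $K$.

The set $Z=\{\zeta:\zeta+\zeta^{-1}\in\Delta(K)\}$ is a compact null subset of the unit circle, symmetric under conjugation. By Fatou's theorem [14, Ch. 6] there is a function $\psi$ in the disc algebra with $\psi=1$ on $Z$ and $|\psi|<1$ elsewhere in the closed disc. Approximate $\psi^k-\psi(0)^k$, for large $k$, by a polynomial, and take the real parts of its coefficients. For any $\delta>0$ this yields a real polynomial
$$\gamma(z)=\sum_{j=1}^R\gamma_jz^j,\qquad \sum\gamma_j^2<\delta^2,\qquad |1-\gamma|<\delta\ \text{ on }Z .$$
Take $f=\sum\gamma_jp_{n-jL}$ in the definition of $E_n$. Then (5.1) gives
$$E_n\le(1+CB)\delta\qquad\text{for }n\ge m+RL. \tag{5.2}$$

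Applied to $J$, this proves the first assertion. Also, by (5.1), the polynomials $p_n$ of $J$ are uniformly bounded on $K$.

For large $m$ the entry $b_{m-1}$ of $J$ is constant. So the orthonormal polynomials of $J^{[m]}$ satisfy
$$p^{[m]}_{m+j}=X_j\,p_m+Y_j\,p_{m-1},$$
with polynomials $X_j,Y_j$ of degree at most $j$ that do not depend on $m$. Consequently (5.2) holds for $J^{[m]}$ with $B,C,R,L$ independent of $m$, and with $B,C$ independent of $\delta$.

There remain the indices $m+j$ with $0\le j<RL$. If $f$ and $\tilde f$ are trial polynomials for $E_m(J)$ and $E_{m-1}(J)$, then $X_jf+Y_j\tilde f$ has degree less than $m+j$. The $L^2$ norms of $f,\tilde f$ are the same for $J^{[m]}$ as for $J$, and the spectra of all $J^{[m]}$ lie in one bounded interval. Therefore
$$E_{m+j}(J^{[m]})\le C_j\big(E_m(J)+E_{m-1}(J)\big)\to0\qquad(m\to\infty).$$
Since $\delta$ is arbitrary, the second assertion follows. ∎

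**THEOREM 2.** *Let $H$ be a Hessian with narrow spectrum, for instance one from Theorem 1. Then there is a Hessian $D$, with spectrum in any prescribed neighbourhood of $\operatorname{sp}(H)$, such that the CGM for $H\oplus D$ converges q-superlinearly from a dense set of starting points.*

*Proof.* Let $K=\operatorname{sp}(H)$, and let $\delta>0$ be small. Take elliptic matrices $J_1,J_2,\dots$ from the definition of a narrow set, with parameters $\delta,\delta/2,\delta/3,\dots$.

By Lemma 9, $E_n(J_1)\le1$ for all $n$ from some $m_1$ on. Switch to $J_2$ at an index $m_2>m_1$, then to $J_3$ at $m_3>m_2$, and so on. By Lemma 9, each $m_k$ can be taken so large that $E_n\le1$ for $n\ge m_k$ after the switch. The earlier $E_n$ do not change.

The limit is a Jacobi matrix $D$ with $b_n\to0$ and $E_n(D)\le1$ for all $n\ge m_1$. Its spectrum lies within $3\delta$ of $K$. Let $\rho$ be its spectral measure.

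Write $h_n(\sigma)$ for the least value of $\int p^2d\sigma$ over monic polynomials of degree $n$. Then $b_n(\sigma)^2=h_{n+1}(\sigma)/h_n(\sigma)$. For any probability measure $\mu$ on $K$, the monic trial polynomials $h_n(\rho)^{1/2}(p_n-f)$ give
$$h_n(\rho)\le h_n(\mu+\rho)\le\big(1+E_n(D)^2\big)h_n(\rho)\le2h_n(\rho),\qquad n\ge m_1 .$$
It follows that
$$b_n\big(w\cdot(\mu+\rho)\big)\to0 \tag{5.3}$$
for every Borel weight $w$ bounded above and below by positive constants.

Choose $\mu$ of maximal spectral type for $H$. Then $H\oplus D$ is multiplication by $t$ on a space $\bigoplus_kL^2(\Omega_k,\mu+\rho)$ with $\Omega_1=\mathbb R$. A vector $g=(g^{(k)})$ has the spectral measure $w\cdot(\mu+\rho)$, where $w=\sum_k(g^{(k)})^2$.

The vectors for which $w$ is bounded above and below by positive constants are dense. To see this, set $g=0$ where $w$ is large, and then replace $g^{(1)}$ by a small constant $\epsilon>0$ where $|g^{(1)}|<\epsilon$. For such initial gradients, (5.3) and P3 give $q_n\to0$. Since $H\oplus D$ is invertible, the corresponding starting points are dense too. ∎

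In terms of orthogonal polynomials the two theorems have the following consequence.

**COROLLARY.** *Let $h$ be continuous and increasing, with $h(0)=0$. There is a probability measure $\mu$, whose support is compact and has capacity zero and Hausdorff $h$-measure zero, such that:*

(a) *$\limsup b_n(\nu)>0$ for every nonzero finite positive measure $\nu$ absolutely continuous with respect to $\mu$;*

(b) *$b_n(\mu+\rho)\to0$ for some compactly supported probability measure $\rho$.*

*Proof.* Consider the $H\in\mathcal H$ whose spectrum is covered by finitely many open intervals of lengths $l_j<1/k$ with $\sum h(l_j)<1/k$. They form an open set containing $\mathcal F$. So the $H$ of Theorem 1 can be chosen with spectrum of $h$-measure zero.

Let $\mu$ be the spectral measure of a unit vector. Every $\nu$ in (a) is the spectral measure of a vector in its cyclic subspace, so (a) follows from Theorem 1 and P3. Statement (b) is (5.3). ∎

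*Remark.* Theorem 1 concerns the one-step ratios. It is not decided here whether its Hessians have starting points with $Q_{n+N}/Q_n\to0$ for some fixed $N\ge2$.
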